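# Zero Duality Gap for Classical OPF Does Not Convexify Security-Constrained OPF: Hardness and Universality with One Outage in Resistive Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Semidefinite programming solves the classical optimal power flow (OPF) problem exactly on several classes of networks, and it has been proposed that this property carries over to the security-constrained OPF (SCOPF) problem. We test the proposal on resistive networks with a slack bus, a common voltage band, no line limits, and generators that can be turned down to zero. Here the classical OPF problem has zero duality gap in every configuration, for all nonnegative prices. Three results are proved for the preventive SCOPF problem on these networks with a single line outage. First, unless P = NP, no polynomial-time algorithm has a finite approximation ratio. This holds even if the algorithm may widen any fixed narrow band around the nominal voltage to any fixed wide band, and may violate power balance by a small constant tolerance. Second, feasibility is complete for the existential theory of the reals, and every compact set defined by non-strict rational polynomial inequalities is, up to scaling and translation, a projection of a set of secure dispatches. Third, on one fixed network, no semidefinite program with price-independent constraints gives the optimal cost for all nonnegative prices, whatever its size.**

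## I. INTRODUCTION

The classical optimal power flow (OPF) problem asks for the cheapest operating point of one network configuration. An operator must also keep the system feasible after equipment failures, which leads to the security-constrained OPF (SCOPF) problem. Lavaei and Low found that a semidefinite program (SDP) often solves the classical problem exactly [1]. Lavaei then asked whether the problems built on top of it inherit this property [2]. He showed that SCOPF has zero duality gap if every configuration has zero duality gap for all values of its limits, and concluded that such problems can be solved globally in polynomial time.

That hypothesis is too strong to settle the question. The relaxation can fail on very small networks [3], [4], and Section II-B shows that no network with a line has zero gap for all limits at all buses. On the other hand, exactness of the classical relaxation is now a theorem for several classes of networks. Some of these theorems let buses discard power [1], [5]. For resistive networks with a common voltage band, Gan and Low [6] and Li *et al.* [7] proved exactness on every topology with all loads met exactly. For SCOPF, relaxations have been combined with penalties to recover feasible points [8], and large instances are handled by local methods [9].

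This paper answers the question of [2] negatively within the class of [6], [7]. With one line outage and preventive control, the following hold.

- SCOPF is NP-hard to approximate within any ratio. An algorithm compared with the optimum for a band of $\pm0.1\%$ may, for example, use voltages between $0.1$ and $10$ per unit and violate power balance by a small constant tolerance (Theorem 2). The same holds under the full $N-1$ line criterion.
- SCOPF feasibility is $\exists\mathbf R$-complete, and projections of the secure set realize all compact sets given by non-strict rational polynomial inequalities, up to scaling and translation (Theorem 3).
- On one fixed network, SCOPF has no exact price-independent SDP formulation of any size (Theorem 4). This needs no complexity assumption.

Earlier hardness proofs concern the classical AC problem itself [10], [11], or use binary demands [12]. They do not separate SCOPF from its constituent OPF problems. In our instances every constituent problem has zero duality gap, all variables are continuous, and each dispatch has at most one power flow solution in the band. These are worst-case constructions, with high-degree buses and widely varying conductances. They make no prediction about a particular benchmark system.

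Section II fixes the model and recalls what is known about it. Section III contains the three theorems, Section IV gives a small example, and Section V concludes.

*Notations:*

- $\mathbf 1$: The all-ones vector.
- $\succeq$: The positive semidefinite order.
- $\hat Y$: The matrix $Y$ without the row and column of the slack bus.
- $\exists\mathbf R$: The class of problems reducible in polynomial time to real solvability of polynomial equations. It contains NP.

## II. PRELIMINARIES AND PROBLEM FORMULATION

Consider a connected network with buses $0,1,\dots,n$ and purely resistive lines, possibly parallel. Its admittance matrix $Y$ is the Laplacian of the line conductances. A *unit line* has conductance 1. For a vector $V$ of positive voltages, bus $k$ injects the power

$$P_k(V)=V_k\,(YV)_k. \tag{1}$$

Bus 0 is the slack bus, with $V_0=1$ and unrestricted output. Every other bus has a fixed nonnegative load and a generator whose output ranges from zero to a capacity, which may be zero. Equivalently, its net injection satisfies

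$$\underline p_k\le p_k\le\overline p_k,\qquad\text{where }\underline p_k\le0, \tag{2}$$

and its generator produces $P_{G_k}=p_k-\underline p_k$. A vector $p$ satisfying (2) is a *dispatch*. All buses share a band $[\underline V,\overline V]$ with $0<\underline V\le1\le\overline V$. There are no line limits, and all data are rational.

Let $Y^{(0)}$ be the normal configuration. Let $Y^{(1)},Y^{(2)},\dots$ be the contingency configurations, each connected and obtained by removing one line. A dispatch is *secure* if, for every $t$, there is a vector $V^{(t)}$ with $V^{(t)}_0=1$ and

$$P^{(t)}_k\big(V^{(t)}\big)=p_k,\qquad\underline V\le V^{(t)}_k\le\overline V,\qquad k=1,\dots,n. \tag{3}$$

The preventive SCOPF problem minimizes the normal-configuration cost $\sum_kc_kP_{G_k}$ over secure dispatches, for prices $c\ge0$. The classical OPF problem is the case of one configuration. When there is a single outage, we write $V$ and $V'$ for $V^{(0)}$ and $V^{(1)}$.

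Put $\pi_k=\max\{|\underline p_k|,|\overline p_k|\}$. Call an instance *regular* if every configuration satisfies

$$\sum_{k\ge1}\pi_k\zeta_k^2\le\tfrac12\underline V^2\,\zeta^TY\zeta\qquad\text{for all real }\zeta\text{ with }\zeta_0=0. \tag{4}$$

### A. Previous Results

Regularity excludes multiple power flow solutions. It also makes (3) equivalent to the AC model of [2] with real $Y$ and zero reactive injections. The argument uses a standard energy function; see [13].

*Lemma 1:* Fix a dispatch and a configuration of a regular instance. Every complex solution of $V_k\overline{(YV)_k}=p_k$, $k\ge1$, with $V_0=1$ and magnitudes in the band is real and positive. There is at most one such solution.

*Proof:* A solution satisfies $B(V_1,\dots,V_n)^T=b$, where $B=\hat Y-\operatorname{diag}(p_k/|V_k|^2)$ and $b_k=-Y_{k0}\ge0$. By (4), $B$ is positive definite. Its off-diagonal entries are nonpositive, so $B^{-1}$ is entrywise nonnegative. Hence $V$ is real and positive. The positive solutions are the critical points of

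$$E(V)=\tfrac12V^TYV-\sum_{k\ge1}p_k\log V_k. \tag{5}$$

By (4), the Hessian of $E$ is at least $\hat Y/2$ throughout the band, which gives uniqueness. ■

The SDP relaxation replaces $VV^*$ by a matrix $W\succeq0$. The next theorem is a version of the results of [6], [7]. We include a proof for our precise assumptions.

*Theorem 1:* For every configuration and all prices $c\ge0$, the classical OPF problem and its SDP relaxation have the same optimal value, and the duality gap is zero.

*Proof:* Let $W$ be feasible for the relaxation, with injections $p_0,\dots,p_n$. Since $\operatorname{Re}W_{kl}\le\sqrt{W_{kk}W_{ll}}$, the vector $U_k=\sqrt{W_{kk}}$ satisfies $P_k(U)\le p_k$ for all $k\ge0$. Among all vectors in the band with $U_0=1$ and this property, take one with the largest sum.

Raising $U_k$ does not increase any other injection. So for each $k\ge1$, either $P_k(U)=p_k$ or $U_k=\overline V$. In the second case $P_k(U)\ge0\ge\underline p_k$. Thus $U$ is feasible and costs no more than $W$.

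The dual is strictly feasible, as one sees by taking large multipliers for the upper bounds on the $W_{kk}$. Its value therefore equals that of the relaxation. ■

### B. Problem Statement

The hypothesis in [2] is that each configuration belongs to a set $\mathcal D$ of admittance matrices with zero duality gap for all limits. The proofs there use this freedom to fix the injection and the voltage magnitude at every bus. With that freedom, $\mathcal D$ contains no matrix, real or complex, with an off-diagonal entry $Y_{kl}\ne0$.

To see this, fix $|V_r|^2=v_r>0$ and the complex injection $\overline{Y_{rr}}\,v_r$ at every bus $r$, and make the line limits large. The matrix $W=\operatorname{diag}(v)$ is feasible for the relaxation. A feasible $V$ would satisfy $\sum_{r\ne k}Y_{kr}V_r=0$, which is impossible when $v_l$ is large and the other $v_r$ equal 1.

Theorem 1 supplies a form of the hypothesis that does hold: zero gap for every topology, all limits (2), every common band and all nonnegative prices. We ask whether this makes SCOPF tractable, by the same relaxation, by a larger one, or by any approximation algorithm.

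## III. MAIN RESULTS

### A. Hardness Under Any Fixed Voltage Margin

A hardness result would mean little if it disappeared once the voltage limits were slightly relaxed. We therefore begin with a feeder that forces the voltage at its root to be almost the same before and after the outage, even when the band is very wide.

Fix $M\ge2$, a number $0<\xi\le1/(16M^2)$ and an even integer $N$. A *feeder* is a path $f_0,f_1,\dots,f_N$ attached to the rest of the network only at its root $f_0$. Line $k$ joins $f_{k-1}$ to $f_k$ and has conductance $g_k=\xi^44^{-k}$. For $k\ge1$, the injection at $f_k$ lies in $[0,3\xi g_k]$ if $k$ is odd and equals $-\xi g_k$ if $k$ is even.

*Lemma 2:*

i) For each root voltage $h\in[1-\xi,1+\xi]$, the feeder has an admissible operating point that draws no current from the root and has all voltages in $[h-2\xi,h]$.

ii) For each $\delta>0$ there are $N$ and $\eta_0>0$, depending only on $M,\xi,\delta$, with the following property. If $U,U'\in[1/M,M]^{N+1}$ both produce the same admissible injections at $f_1,\dots,f_N$, up to errors of at most $\eta_0$, then $|U_0-U_0'|\le\delta$.

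*Proof:* For (i), give every odd bus the voltage $h$. An even bus then needs a voltage $U$ with $U(h-U)=4\xi/5$, or $U(h-U)=\xi$ at the end of the path. Both equations have a root in $[h-2\xi,h]$. An odd bus $f_k$ injects between $0$ and $h\cdot2\xi\cdot\frac54g_k\le3\xi g_k$.

For (ii), suppose first that there are no errors. The current on line $k$ is at most $3M\xi\sum_{l\ge k}g_l\le4M\xi g_k$ in magnitude. Define

$$m_k=\tfrac12(U_k+U_k'),\qquad r_k=m_{k-1}/m_k,\qquad s_k=U_k'^2-U_k^2.$$

Then $|r_k-1|\le4M^2\xi\le1/4$. Let $A_k$ and $B_k$ be the changes, from $U$ to $U'$, in the powers sent into line $k$ by $f_k$ and by $f_{k-1}$. Direct expansion gives

$$A_k=g_k\Big(s_k-\tfrac12\big(r_ks_k+s_{k-1}/r_k\big)\Big),\qquad B_k=A_k-g_k(s_k-s_{k-1}).$$

Equality of the injections means that $A_N=0$ and $A_{k-1}=-B_k$ for $k\ge2$.

We show by downward induction that $A_k=g_k\beta_ks_k$ for some $\beta_k\in[0,1/16]$. This holds for $k=N$. If it holds for $k$, then

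$$s_{k-1}=(1-\tau_k)s_k,\qquad\tau_k=(r_k-1)^2+2r_k\beta_k.$$

Here $\tau_k\le7/32$ and $0\le\tau_k-\beta_k\le5/32$. Hence we may take

$$\beta_{k-1}=\frac{\tau_k-\beta_k}{4(1-\tau_k)}\in[0,1/20].$$

It follows that $|s_0|\le M^2\exp\big(-\sum_k(r_k-1)^2\big)$.

At an even bus, the average of the two current balances gives

$$g_k(m_{k-1}-m_k)+g_{k+1}(m_{k+1}-m_k)\ge\xi g_k/M,$$

where the second term is absent if $k=N$. So one of the lines $l$ at this bus has $|r_l-1|\ge\xi/(2M^2)$. Different even buses share no line. Therefore

$$|U_0-U_0'|\le\tfrac12M^3\exp\big(-N\xi^2/(8M^4)\big).$$

Choose $N$ so that this is at most $\delta/2$. For this $N$ the voltages and injections range over a compact set. If no $\eta_0$ worked, a convergent subsequence would give an error-free pair with $|U_0-U_0'|\ge\delta$, a contradiction. ■

Call a dispatch *$\eta$-secure* if (3) holds with each equation weakened to

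$$\big|P_k^{(t)}(V^{(t)})-p_k\big|\le\eta\,Y^{(0)}_{kk}.$$

This is a scaled tolerance of the kind under which OPF has an approximation scheme on networks of bounded treewidth [14]. It also allows corrective redispatch of up to $\eta Y^{(0)}_{kk}$ at every bus.

*Theorem 2:* Fix rational numbers $0<\epsilon\le1/2$ and $M\ge2$. Consider instances with one line outage that are regular for the band $[1/M,M]$ and have a secure dispatch for the band $[1-\epsilon,1+\epsilon]$. There is a constant $\eta=\eta(\epsilon,M)>0$ for which it is strongly NP-hard to distinguish between the following cases:

i) Some dispatch of cost 0 is secure for the band $[1-\epsilon,1+\epsilon]$.

ii) Every dispatch that is $\eta$-secure for the band $[1/M,M]$ costs at least 1.

*Proof:* By [15], [16], there is a rational $\kappa\in(0,1)$ for which the following is NP-hard. Given a graph with $m$ edges and an integer $K$, decide whether its maximum cut is at least $K$ or at most $(1-\kappa)K$. We may assume that $m/2\le K\le m$ and that there are no isolated vertices. Constants in $O(\cdot)$ depend only on $M$. The rational constant $\xi$ is taken small enough in terms of $\epsilon$, $M$ and $\kappa$.

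*Step 1: The network.* Put $\theta=(1-\kappa/2)\xi^3K/4$.

- Each vertex $a$ is a bus with $p_a\in[-\deg a,\deg a]$. It has a line of conductance $(\deg a)/\xi$ to the slack bus.
- Two further buses, the hubs 1 and 2, have $p_1\in[-\theta,0]$ and $p_2=0$. Each has a line of conductance $m/\xi$ to the slack bus, and each is the root of a feeder from Lemma 2 with $\delta=\xi^5$.
- Each edge $ab$ has three *edge buses*. The first has load $2\xi$ and is joined to $a$, $b$ and hub 1 with conductances $1,1,2$. The second has load $\xi$ and unit lines to $a$ and hub 2. The third has load $\xi$ and unit lines to $b$ and hub 2.
- A tie line of conductance $m/\xi^6$ joins the hubs. The contingency is its loss.

The generator at hub 1 has price $16/(\kappa\xi^3K)$, and all other prices are zero. The feeders have constant length, so all data are ratios of polynomially bounded integers.

*Step 2: Regularity.* Let $\mathcal Q=\zeta^TY^{(1)}\zeta\le\zeta^TY^{(0)}\zeta$. The lines to the slack bus give

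$$\sum_a(\deg a)\zeta_a^2+m(\zeta_1^2+\zeta_2^2)\le\xi\mathcal Q.$$

An edge bus $w$ adjacent to $a$ has $\pi_w\le2\xi$ and $\zeta_w^2\le2(\zeta_w-\zeta_a)^2+2\zeta_a^2$. On a feeder, the numbers $y_k=\sqrt{g_k}\,\zeta_{f_k}$, with $g_0=\xi^4$, satisfy

$$y_k=y_{k-1}/2+\sqrt{g_k}\,(\zeta_{f_k}-\zeta_{f_{k-1}}).$$

Hence $\|(y_1,\dots,y_N)\|_2\le|y_0|+2\sqrt{\mathcal Q}\le3\sqrt{\mathcal Q}$. Altogether $\sum_k\pi_k\zeta_k^2=O(\xi)\mathcal Q$, which implies (4).

*Step 3: The hub currents.* Write the vertex voltages as $x_a=1+\xi\sigma_a$. Suppose that each $\sigma_a$ is $O(1)$, and consider a hub voltage $h=1+O(\xi)$. The balance at an edge bus of voltage $w$ reads $w(s-2w)=\xi$. For the three buses of edge $ab$, the number $s$ is $h+(x_a+x_b)/2$, $h+x_a$ and $h+x_b$, respectively. The root near 1 is

$$\omega(s)=\tfrac14\Big(s+\sqrt{s^2-8\xi}\Big).$$

In this range $\omega=1+O(\xi)$ and $\omega'=\frac12+O(\xi)$. Moreover,

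$$\omega''=-2\xi(s^2-8\xi)^{-3/2}=-\xi/4+O(\xi^2).$$

Define

$$\Psi(h,x)=\frac m\xi(h-1)+\sum_{ab}\big[2h-\omega(h+x_a)-\omega(h+x_b)\big],$$

$$J(h,x)=\sum_{ab}\Big[2\omega\Big(h+\frac{x_a+x_b}2\Big)-\omega(h+x_a)-\omega(h+x_b)\Big].$$

Apart from the tie line and the feeders, hub 2 at voltage $h$ sends out the current $\Psi$, and hub 1 at voltage $h$ sends out $\Psi-J$. The mean value theorem for second differences gives

$$J(h,x)=\frac{\xi^3}4\,C(\sigma)+O(\xi^4m),\qquad C(\sigma)=\frac14\sum_{ab}(\sigma_a-\sigma_b)^2. \tag{6}$$

Since $C$ is convex, its maximum over the cube $|\sigma_a|\le1$ is the maximum cut.

*Step 4: Large cuts.* Let $\sigma^*$ be the $\pm1$ vector of a maximum cut. Take $\sigma=t\sigma^*$ with $0\le t\le1-\kappa/8$. On $[1-\xi,1+\xi]$, the function $\Psi(\cdot,x)$ is strictly increasing and has the end values $\pm m+O(\xi m)$. So it has a unique zero $h(t)$, which is continuous in $t$.

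Give both hubs the voltage $h(t)$, give the edge buses the voltages $\omega(s)$, and operate the feeders as in Lemma 2(i). The tie line carries no current, so these voltages produce the same injections in both configurations. They all lie in $[1-\epsilon/2,1+\epsilon/2]$. The injections are

$$p_a=(\deg a)\big(t\sigma_a^*+O(\xi)\big),\qquad p_2=0,\qquad p_1=-hJ,$$

and each $p_a$ is within its limits. At $t=0$ we have $p_1=0$, so a secure dispatch always exists.

If the maximum cut is at least $K$, then (6) gives $hJ\ge(1-\kappa/4)\xi^3K/4-O(\xi^4m)>\theta$ at $t=1-\kappa/8$. Some intermediate $t$ therefore has $p_1=-\theta$. That dispatch is secure and has cost 0.

*Step 5: Small cuts.* Let $\eta=\min\{\eta_0,\xi^{10}\}$, and let $p$ be $\eta$-secure for $[1/M,M]$. The balance errors are $O(\xi^4m)$ at the hubs, $O(\xi^4\deg a)$ at vertex $a$, $O(\xi^4)$ at edge buses, and at most $\eta_0$ along the feeders. Each feeder draws a current $O(\xi^4)$.

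In the normal configuration, the balance at hub 1 bounds the tie current by $O(m/\xi)$. Thus $V_1-V_2=O(\xi^5)$. Lemma 2(ii), applied at both hubs, gives

$$V_1'-V_2'=O(\xi^5). \tag{7}$$

Now consider the outage configuration. At a vertex $a$, the injection and the currents on lines not going to the slack bus total $O(\deg a)$. At a hub they total $O(m)$. Hence all vertex and hub voltages are $1+O(\xi)$.

At an edge bus, $w\ge1/M$ forces $s-2w=O(\xi)$, and so $w=\omega(s)+O(\xi^4)$. Returning to the vertex balances, we obtain $|\sigma_a|\le1+O(\xi)$. The hub balances become

$$\Psi(V_2',x)=O(\xi^4m),\qquad\Psi(V_1',x)-J(V_1',x)=p_1/V_1'+O(\xi^4m).$$

Since $\partial_h\Psi=O(m/\xi)$, equations (6) and (7) give $-p_1=\xi^3C(\sigma)/4+O(\xi^4m)$. If the maximum cut is at most $(1-\kappa)K$, then

$$P_{G_1}=\theta+p_1\ge\kappa\xi^3K/8-O(\xi^4m)\ge\kappa\xi^3K/16.$$

The cost is therefore at least 1. ■

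An algorithm with any finite approximation ratio would return cost 0 in case (i), and so would separate the two cases.

*Corollary 1:* Theorem 2 also holds when the contingency list consists of all single line outages.

*Proof:* Split every line other than the tie into $R\ge2$ equal parallel lines. Each new configuration satisfies $Y^{(t)}\succeq Y^{(1)}/2$, so Step 2 still gives regularity. Step 5 is unaffected.

Take a dispatch and its voltages $V$ from Step 4. In a new configuration, the function (5) is $\lambda$-strongly convex on the narrow band, with $1/\lambda$ polynomially bounded independently of $R$. Its gradient at $V$ has norm at most $2g_{\max}/R$, where $g_{\max}$ is the largest conductance before splitting. Its minimizer over the band is thus within $2g_{\max}/(R\lambda)$ of $V$. For a polynomially large $R$ this distance is less than $\epsilon/2$. The minimizer is then interior and solves (3). ■

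### B. Universality of the Secure Set

We next study the exact problem. Fix a rational $0<\epsilon\le1/20$ and the band $[1-\epsilon,1]$. Call a set *polynomially described* if it is a coordinate projection of a compact set defined by finitely many inequalities $f\ge0$, with $f$ a rational polynomial.

Our aim is a universality theorem in the sense of Mnëv [17]. As in [18], multiplication will be obtained from addition and inversion. A *hyperbola system with parameter $\rho$* has unknown pairs $(\alpha_k,\beta_k)$, $k=0,1,\dots$. It consists of the equations

$$(1+\alpha_k)(1+\beta_k)=1\ \text{ for all }k,\qquad\alpha_0=\rho,$$

and any homogeneous linear equations with rational coefficients.

*Lemma 3:* There are a rational $\rho\in(0,1)$ and a continuous injective function $\psi$ on $[-\rho,\rho]$ with polynomially described graph, both depending only on $\epsilon$, with the following property. Every hyperbola system with parameter $\rho$ can be converted in polynomial time into a regular instance with one line outage and designated generators $y_k$, such that:

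i) Each solution with all $|\alpha_k|\le\rho$ yields a secure dispatch in which $y_k$ produces $\psi(\alpha_k)$.

ii) Each secure dispatch yields a solution such that $y_k$ produces $\psi(\alpha_k)$ whenever $|\alpha_k|\le\rho$.

*Proof:* Write $u=1-V$ and $u'=1-V'$ for the voltage drops, and $d=u-u'$ for the voltage change caused by the outage. The network will have two hubs, 1 and 2. It will also have *top buses*, including the slack bus, whose voltage is 1 in both configurations.

*Step 1: One cell.* Each pair of unknowns is represented by a *cell* of three buses $x,y,w$. Bus $x$ has unit lines to $y$, to $w$ and to both hubs. In addition, $x$ and $w$ have lines to top buses, of total conductance $T$ and 1, respectively. The injections are

$$p_x\in[0,2\epsilon],\qquad p_y=-q\in[-\epsilon/4,0],\qquad p_w=-D,\quad D=\tfrac\epsilon2\big(1-\tfrac\epsilon4\big).$$

Assume for now that

$$u_1=\epsilon/2,\qquad u_2=3\epsilon/4,\qquad u_1'=u_x'=0,\qquad u_2'=\epsilon. \tag{8}$$

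The balances at $w$ say that $u_w'=\epsilon/4$ and

$$u_x=2u_w-D/(1-u_w). \tag{9}$$

The right side vanishes at $u_w=\epsilon/4$ and has slope between 1 and 2 on $[0,\epsilon]$. Take the reference value $\bar u_w=0.26\epsilon$. The corresponding $\bar u_x$ is rational and lies in $[0.01\epsilon,0.02\epsilon]$. Define

$$1+\alpha=\frac{1-u_w}{1-\bar u_w},\qquad1+\beta=\frac{(1-\bar u_w)(2u_w-u_x)}D.$$

Then (9) is the equation $(1+\alpha)(1+\beta)=1$. Moreover, $(\alpha,\beta)$ is an invertible rational linear function of the deviations $X=u_x-\bar u_x$ and $Z=u_w-\bar u_w$.

The role of $y$ is to let $x$ inject the same power in both configurations. Let $e(q,u)\in[0,\epsilon/2]$ be the smaller root of $e(1-u-e)=q$. This is the voltage difference across the line $xy$ when $x$ has drop $u$. Bus $x$ sends the power $q+e^2$ into this line. Into its other lines it sends $5\epsilon/4$ after the outage, and

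$$\Phi(u_x)=(1-u_x)\big[5\epsilon/4+u_w-(3+T)u_x\big]$$

before it, with $u_w$ determined by (9). So its two injections agree exactly when

$$5\epsilon/4-\Phi(u_x)=\Lambda(q,u_x),\qquad\Lambda(q,u)=e(q,u)^2-e(q,0)^2. \tag{10}$$

We have $\Lambda(0,u)=0$. Also $\partial_q\Lambda>0$ for $q,u>0$, because $\partial_q(e^2)=2e/(1-u-2e)$ increases with $u$.

Choose a rational $\Lambda_0$ with $0<\Lambda_0<\Lambda(\epsilon/4,\bar u_x)$, and define $T$ by $\Phi(\bar u_x)=5\epsilon/4-\Lambda_0$. This gives $(3+T)\bar u_x\ge\epsilon/4$, so $T\ge9$. At the reference point, (10) has a solution $q\in(0,\epsilon/4)$. There $d\Phi/du_x<-2$, while $\partial_u\Lambda=2e^2/(1-u-2e)<1$.

By the implicit function theorem, there is $\rho_0>0$ such that for $|\alpha|\le\rho_0$, equation (10) has a unique solution $q\in[0,\epsilon/4]$, which is a continuous injective function of $\alpha$. For small $\rho_0$ all cell voltages are in the band, and $p_x=5\epsilon/4+q+e(q,0)^2\le2\epsilon$. Let $\psi(\alpha)=\epsilon/4-q$, the output of the generator at $y$. On a rational interval, its graph is polynomially described by the equations and bounds above.

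*Step 2: Making the coefficients nonnegative.* Express the linear equations in the deviations $X_k,Z_k$. For each cell $k$, add a cell whose deviation $X$ is required to satisfy $X+Z_k=0$. Then give every cell constructed so far a partner, with the equation $X+X_{\rm partner}=0$. Let $\ell$ be the total number of cells.

Choose a rational $0<\rho<\min\{\rho_0,\epsilon/100\}$ so small that, whenever the original cells have $|\alpha|\le\rho$, the added cells can satisfy these equations with $|\alpha|\le\rho_0$. This choice depends only on $\epsilon$.

Replace each term $-X_k$ or $-Z_k$ by the deviation of an added cell. Under (8), $d_x=X+\bar u_x$ and $d_w=Z+\epsilon/100$. Every nontrivial linear equation now takes the form

$$\sum_lg_ld_l=b,\qquad g_l\ge0,\quad b>0. \tag{11}$$

This includes $\alpha_0=\rho$, which becomes $d_{w_0}=\epsilon/100-(1-\bar u_w)\rho$. Append the equation $d_1=\epsilon/2$ for hub 1. Finally, scale the equations so that all the numbers $g_l$ and $4b/\epsilon$, over all equations, sum to at most $1/2$.

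*Step 3: The network.* For each equation (11), create a bus $\sigma$ with $p_\sigma\in[0,2\epsilon]$. Join it to each bus $l$ with conductance $g_l$, to hub 2 with conductance $4b/\epsilon$, and to the slack bus by a unit line. Also create a bus with load $2\epsilon(1-\epsilon)$ and unit lines to $\sigma$ and to the slack bus.

The top buses are the buses $\sigma$ and the slack bus. Add lines to the slack bus so that the total conductance to top buses is $T$ at each $x$, 1 at each $w$, $T_1$ at hub 1 and $9(\ell+1)$ at hub 2. Join the hubs by a unit line and by a parallel line of conductance $g$. The contingency is the loss of the latter line.

After the outage, hub 2 has total conductance $\Gamma=10(\ell+1)$. Give it the load $\Gamma\epsilon(1-\epsilon)$, and let $p_1\in[0,\epsilon]$. Writing $F=g\epsilon/4$, define $g$ and $T_1$ by

$$(1-3\epsilon/4)\big[3\Gamma\epsilon/4-\ell\bar u_x-\epsilon/2+F\big]=\Gamma\epsilon(1-\epsilon), \tag{12}$$

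$$(1-\epsilon/2)\big[F+\epsilon/4+\ell(\bar u_x-\epsilon/2)-T_1\epsilon/2\big]=\epsilon. \tag{13}$$

Equation (12) gives $F\ge\Gamma\epsilon/5$, and (13) then gives $T_1\ge3\ell+2$. Thus all lines have positive rational conductances of polynomial bit length.

Every non-slack bus $k$ other than the buses $y$ has a line to the slack bus of conductance at least $\pi_k/(2\epsilon)$. For a bus $y$, use $\zeta_y^2\le2(\zeta_y-\zeta_x)^2+2\zeta_x^2$. This gives $\sum_k\pi_k\zeta_k^2\le\frac52\epsilon\,\zeta^TY^{(1)}\zeta$, so the instance is regular.

*Step 4: Proof of (ii).* Suppose a bus with total conductance $G$ has the load $G\epsilon(1-\epsilon)$. At a voltage $U$ in the band, it can draw at most $GU(1-U)\le G\epsilon(1-\epsilon)$. Hence its voltage is $1-\epsilon$, and all its neighbors have voltage 1.

For a secure dispatch, this shows that every $\sigma$ has voltage 1 in both configurations, and that the load bus created with it has voltage $1-\epsilon$. Applied to hub 2 after the outage, it gives $u_2'=\epsilon$ and $u_1'=u_x'=0$ in every cell. Consequently $u_w'=\epsilon/4$.

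Put $\lambda=-4d_2/\epsilon$. Equality of the two injections at $\sigma$ says that

$$\sum_lg_ld_l=\lambda b.$$

In particular $u_1=\lambda\epsilon/2$, and the partner equations give $\sum_xu_x=\lambda\ell\bar u_x$. By definition, $u_2=\epsilon-\lambda\epsilon/4$. The balance at hub 2 before the outage is

$$(\Gamma+g)u_2-\frac{\Gamma\epsilon(1-\epsilon)}{1-u_2}-(1+g)u_1-\sum_xu_x=0. \tag{14}$$

The first two terms together are strictly increasing in $u_2\in[0,\epsilon]$. So the left side is strictly decreasing in $\lambda$. By (12) it vanishes at $\lambda=1$, and therefore $\lambda=1$. Hence (8) and (11) hold, and the cell balances give (9) and (10). This proves (ii).

*Step 5: Proof of (i).* Extend the given solution to the added cells. Assign the voltages in (8) and Step 1. Put the top buses at 1 and the load buses created with the buses $\sigma$ at $1-\epsilon$.

The cells are balanced by (9) and (10). The hubs are balanced by (12) and (13), with $p_1=\epsilon$. By (11), each $\sigma$ has the same injection in both configurations, and this injection lies in $[\epsilon,3\epsilon/2]$. The remaining loads are met by construction. So the dispatch is secure. ■

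*Theorem 3:* Fix a rational $0<\epsilon\le1/20$. For regular instances with the band $[1-\epsilon,1]$ and one line outage, the following hold:

i) Deciding whether a secure dispatch exists is $\exists\mathbf R$-complete.

ii) For every polynomially described set $\mathcal K\subset\mathbf R^r$, there are an instance, $r$ of its generators, and rational numbers $b$ and $s>0$ such that the outputs of these generators over all secure dispatches form exactly the set $b\mathbf 1+s\mathcal K$.

*Proof:* Consider rational quadratic equations in $z_1,\dots,z_\nu$ whose real solutions all lie in $[-1,1]^\nu$. With $z_0=1$, each can be written as

$$\sum_{0\le k\le l\le\nu}a_{kl}\Big(\frac{z_k+z_l}2\Big)^2=0.$$

Represent $z_k$ by $\alpha_k=\rho z_k$. For each $k\le l$, add three pairs of unknowns, indexed by $A,B,C$, with

$$2\alpha_A=\alpha_k+\alpha_l,\qquad\alpha_B=-\alpha_A,\qquad2\beta_C=\beta_A+\beta_B.$$

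The hyperbola equations give $1+\beta_C=1/(1-\alpha_A^2)$, that is, $\alpha_C=-\alpha_A^2$. Each quadratic equation thus becomes a homogeneous linear equation in the $\alpha_C$. The solutions of this hyperbola system correspond to the solutions $z$, and they all have $|\alpha|\le\rho$ in every pair. By Lemma 3, a secure dispatch exists exactly when the quadratic system has a solution.

Deciding whether rational quadratic polynomials have a common zero in the unit ball is $\exists\mathbf R$-complete [19]. Adding one variable and the equation of the unit sphere puts that problem in the form above. Membership in $\exists\mathbf R$ is immediate from (3). This proves (i).

For (ii), choose $b$ and $s$ so that $b\mathbf 1+s\mathcal K\subset\psi([-\rho,\rho])^r$. The coordinatewise preimage $\mathcal K'$ of this set under $\psi$ is polynomially described. In its description, replace each inequality $f\ge0$ by $f=z^2$ with a new variable $z$. Introduce variables for monomials, and rescale the auxiliary variables. This presents $\mathcal K'$ as the projection, on the first $r$ coordinates, of the solution set of a quadratic system of the form above.

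Add $r$ output pairs to its hyperbola system, with the equations $\rho\,\alpha_{{\rm out},k}=\alpha_k$. Their $\alpha$-values range exactly over $\mathcal K'\subset[-\rho,\rho]^r$. By Lemma 3, the outputs of their generators range exactly over $b\mathbf 1+s\mathcal K$. ■

In particular, secure feasibility is not in NP unless $\mathrm{NP}=\exists\mathbf R$, and the secure set can have arbitrarily many connected components.

### C. Nonexistence of Semidefinite Formulations

Hardness does not exclude an exact SDP of very large size, such as a moment relaxation of high order. A *spectrahedral shadow* is a linear image of the feasible set of an SDP. Say that an instance has an *exact SDP formulation* if some spectrahedral shadow $\mathcal R\subset\mathbf R^n$ satisfies

$$\inf_{P\in\mathcal R}c^TP=\min_{\text{secure dispatches}}\ \sum_{k=1}^nc_kP_{G_k}\qquad\text{for all }c\ge0.$$

By Theorem 1, every classical OPF problem in our class has such a formulation.

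We use Scheiderer's theorem that the cone of nonnegative ternary sextic forms is not a spectrahedral shadow [20, Cor. 4.25]. We also use the standard facts, recalled in [20], that shadows are closed under intersections, linear images and dual cones.

*Theorem 4:* For each rational $0<\epsilon\le1/20$, there is a feasible regular instance with the band $[1-\epsilon,1]$ and one line outage that has no exact SDP formulation.

*Proof:* Let $v(z)\in\mathbf R^{28}$ list the monomials of degree six in $z\in\mathbf R^3$. Apply Theorem 3(ii) to

$$\mathcal K=\{(v(z),-v(z)):\|z\|_2=1\}\subset\mathbf R^{56}.$$

Put prices $(c^+,c^-)\ge0$ on the 56 designated generators and zero elsewhere. The optimal cost is

$$b\,\mathbf 1^Tc+s\min_{\|z\|_2=1}(c^+-c^-)^Tv(z).$$

Suppose that $\mathcal R$ exists. The set $\{(c,t):c^TP\ge t\text{ for all }P\in\mathcal R\}$ is the dual cone of $\mathcal R\times\{-1\}$, so it is a shadow. Restrict it to the prices just described and to $t=b\,\mathbf 1^Tc$, and map it to $c^+-c^-$. The image is a shadow. It is also exactly the cone of nonnegative ternary sextics, a contradiction. ■

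On this one network, the moment relaxation of every order therefore has a positive gap for some nonnegative prices. The basic SDP is nevertheless exact for each of the two configurations separately.

*Remark 1:* Multiplying $Y$ by $e^{-\mathrm i\phi}$ multiplies every complex injection by $e^{\mathrm i\phi}$. By Lemma 1, the results for exact power balance thus carry over to AC networks with a common impedance angle $\phi$, provided all injections are restricted to the matching power factor. The case $\phi=\pi/2$ is reactive dispatch in a lossless network with no active injections.

## IV. ILLUSTRATIVE EXAMPLE

The failure of the basic relaxation can be checked by hand on three buses. Take the band $[0.95,1.05]$. Bus 1 has $p_1\in[0,0.2]$, two unit lines to the slack bus, and one unit line to bus 2. Bus 2 has the load $0.076$. The contingency removes one of the two parallel lines. This instance is regular, and $V=(1,\,1.03,\,0.95)$ is feasible for both classical OPF problems.

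In either configuration, the load current is at most $0.08$ and $V_1=V_2+0.076/V_2\ge1.03$. The normal configuration therefore needs

$$p_1\ge2(1.03)(0.03)+0.076=0.1378.$$

The outage configuration needs

$$p_1\le1.05\,(0.05+0.08)=0.1365.$$

So no dispatch is secure. However, with $\tilde V=(-1,\,1.03,\,0.95)$, the matrices

$$W^{(0)}=VV^T,\qquad W^{(1)}=0.985\,VV^T+0.015\,\tilde V\tilde V^T$$

both meet the load and give $p_1=0.1442$. The relaxation is feasible, and the duality gap is infinite.

The matrix $W^{(1)}$ contains a fictitious loss. In a single configuration, the proof of Theorem 1 would remove it by raising voltages and lowering the output of generator 1. Here the other configuration prevents that output from being lowered far enough.

## V. CONCLUSIONS

Zero duality gap for the classical OPF problem does not imply that the SCOPF problem can be convexified. In a class of resistive networks where the classical relaxation is always exact, one line outage under preventive control makes feasibility $\exists\mathbf R$-complete and can rule out every exact SDP formulation. It also makes approximation NP-hard under any fixed voltage margin and a small constant balance tolerance. Global guarantees for SCOPF must therefore use more than exactness of each configuration and uniqueness of its power flow. Possible additional assumptions include the freedom to discard power and bounded treewidth.
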